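# On the Accuracy of the Smoothed ROC Bootstrap: a Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertail, Clémençon and Vayatis state that the smoothed bootstrap with bandwidth $h_n$ estimates the law of the maximal deviation of the empirical ROC curve with error $o_{\mathbb P}(\log(h_n^{-1})/\sqrt{nh_n})$. We show that this is false as printed, because of the centering and because a smoothness hypothesis is missing. We then give a short proof of a corrected version, centered at the smoothed curve. Besides the original hypotheses, it requires class densities with a common support and bounded derivatives up to order two, and a ROC slope that vanishes only at the endpoints, at most polynomially fast. The whole curve, both original metrics and the original range of bandwidths are covered, at the almost sure rate $\sqrt{\log n/(nh_n)}$.

## 1 Introduction

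The ROC curve describes how well a score separates two populations, and an estimate of it calls for a confidence band. The Gaussian limit of the empirical curve is classical, see [1, 10], but it involves an unknown ratio of densities. This has motivated resampling methods, see [8] for pointwise intervals and [9, 12] for bands. Theorem 2 of Bertail, Clémençon and Vayatis [3] gives a rate for the smoothed bootstrap, both in sup norm and for a pseudo-metric $d_B$ suited to step functions. Its proof is deferred to the report [4]. The closest later result we know is that of Clémençon and Thomas [6], who obtain the rate $\sqrt{\log(h_n^{-1})/(nh_n)}+h_n^2$ for Mass Volume curves.

Our aim is a simple proof of the theorem of [3]. **That theorem cannot be proved as printed.** With its centering, the bootstrap error can tend to 1. Once the centering is repaired, its hypotheses still allow errors as large as $1/\log n$. We therefore prove a corrected statement, with a slightly better rate than the one announced. We change the centering and add a smoothness condition and an overlap condition. The counterexamples show that neither of the first two changes can be omitted. The third is a limitation of our method.

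The proof couples the real and bootstrap experiments directly. The two can disagree about whether the curve leaves a band essentially only when one standard normal variable falls in a short interval. The only deep result used is the Komlós–Major–Tusnády theorem for uniform samples.

Section 2 fixes the setting and the tools. Section 3 presents the procedure, the corrected theorem and the counterexamples. Section 4 compares the argument with earlier ones. Proofs are in the Appendix.

## 2 Background

### 2.1 Assumptions and notation

We observe $n$ independent copies of $(Z,Y)\in\mathbb R\times\{-1,+1\}$, with $\mathbb P(Y=+1)=p=1-q\in(0,1)$. The cdf of $Z$ is $G$ given $Y=+1$ and $H$ given $Y=-1$, with densities $G'$ and $H'$. Let $n_+$ be the number of positive labels, and put
$$I=\{x:0<H(x)<1\},\qquad \ell(t)=\min(t,1-t).$$

**True and estimated curves.** The ROC curve is $R(t)=1-G(H^{-1}(1-t))$, $t\in(0,1)$. The same formula defines $\widehat R$ from the empirical cdfs $\widehat G,\widehat H$, and $\widetilde R$ from $\widetilde G=K_{h_n}*\widehat G$ and $\widetilde H=K_{h_n}*\widehat H$. Here $K_h=h^{-1}K(\cdot/h)$, where $K$ is a bounded even probability density, nonincreasing on $[0,\infty)$, with finite variance. This is how we read the term "pyramidal" in [3], whose examples are the Gaussian and box kernels. As in [3],
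$$nh_n^3\to\infty,\qquad nh_n^5\log^2n\to0. \tag{1}$$

**Metrics.** For nondecreasing $f,S:(0,1)\to[0,1]$, let $d_B(f,S)=\sup_t d_B(f,S;t)$, where
$$d_B(f,S;t)=\min\{|f(t)-S(t)|,\ |S^{-1}(f(t))-t|,\ |f^{-1}(S(t))-t|\}$$
and $f^{-1}(y)=\inf\{x:f(x)\ge y\}$, with $\inf\emptyset=1$. The letter $D$ stands for either $d_B$ or the sup distance.

**Hypotheses.** The first two are those of [3].

- **H₁** The slope is bounded: $G'\le LH'$ on $I$, for some $L\ge1$.
- **H₂** On $I$, $H$ is twice differentiable and $H'>0$. The function $t(1-t)\frac{d}{dt}\log H'(H^{-1}(t))$ is bounded.
- **H₃** (smoothness) On $I$, $G'$ and $H'$ are twice differentiable, and bounded together with their first two derivatives.
- **H₄** (overlap) $G$ gives mass one to $I$, and $R'\ge c\,\ell^\gamma$ for some $c,\gamma>0$.

All four hold for positive $C^2$ densities on a compact interval, for two shifted logistic laws, and for two Gaussian laws of which $G$ has the smaller variance.

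We use H₂ only through its consequence $H'\circ H^{-1}\ge c\,\ell^\gamma$, obtained by integration after adjusting $c,\gamma$. The wording in [3] can also be read as asking that $H'$ be positive and continuous on the support $[0,1]$, and this bound is then immediate. Since $R'(t)=(G'/H')(H^{-1}(1-t))$, the hypotheses give
$$c\,\ell^\gamma\le R'\le L,\qquad c\,\ell^{\gamma+1}\le\ell\circ R\le L\ell,\qquad |R''|\le C\ell^{-2\gamma}. \tag{2}$$

**Conventions.** Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$ and may change at each occurrence. Set
$$\lambda=\frac{\log n}{n},\qquad \varepsilon=\sqrt{\frac{\log n}{nh_n}},\qquad a=(\log n)^{-8}.$$
By (1), $h_n^2+\sqrt n\lambda=o(\varepsilon)$ and $\varepsilon\le n^{-1/4}$. We write $O_\ell(x)$ for a quantity bounded by $Cx\,\ell^{-C}$ at the point considered. Uniformly on $\{\ell\ge a/2\}$, an $O_\ell(\varepsilon)$ term is negligible compared with any fixed power of $\ell$.

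### 2.2 Uniform samples and Gaussian approximation

Consider $m$ positives and $k$ negatives drawn from two continuous laws with ROC curve $S$. By the quantile transformation, their empirical ROC curve has the law of
$$U\circ S\circ Q. \tag{3}$$
Here $U$ and $V$ are the empirical cdfs of independent uniform samples of sizes $m$ and $k$, and $Q(t)$ is the $(\lfloor kt\rfloor+1)$-th smallest point of the second sample. In particular $|V(Q(t))-t|\le1/k$. We need two facts about such samples.

**Theorem 1** (KOMLÓS–MAJOR–TUSNÁDY [11]) *For every $m\ge2$, $U$ and a Brownian bridge $B$ can be defined jointly so that $\|\sqrt m(U-\mathrm{id})-B\|_\infty\le C\log m/\sqrt m$ with probability at least $1-m^{-2}$, where $C$ is universal.*

The bridge, or any measurable function of it, may be given in advance: one draws $U$ from the corresponding conditional law.

**Lemma 1** (MASS OF INTERVALS) *Let $\widehat F$ be the empirical measure of $m\in[cn,n]$ independent draws from a continuous law $F$. With probability at least $1-n^{-2}$, every interval $J$ satisfies*
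$$|\widehat F(J)-F(J)|\le C\big(\sqrt{\lambda F(J)}+\lambda\big), \tag{4}$$
*and consequently*
$$\widehat F(J)\le2F(J)+C\lambda,\qquad F(J)\le2\widehat F(J)+C\lambda. \tag{5}$$

## 3 Bootstrapping the empirical curve

### 3.1 The Algorithm

1. Compute $\widehat R$, $\widetilde G$, $\widetilde H$ and $\widetilde R$.
2. Draw $n$ independent pairs. Each label is positive with probability $n_+/n$, and the score is drawn from $\widetilde G$ or $\widetilde H$ accordingly.
3. Compute the empirical ROC curve $R^*$ of these pairs.
4. Estimate the law of $T_n=\sqrt nD(\widehat R,R)$ by that of $T_n^*=\sqrt nD(R^*,\widetilde R)$ under $\mathbb P^*$, the conditional probability given the data. Its quantiles calibrate a band around $\widehat R$.

The error of the procedure is
$$\Delta_n=\sup_u|\mathbb P^*(T_n^*\le u)-\mathbb P(T_n\le u)|.$$

**Remark 1** (ON CENTERING) *The statistic used in [3] is $\sqrt nD(R^*,\widehat R)$. Let $\Delta_n^\circ$ be the corresponding error. Theorem 2 of [3] asserts that $\Delta_n^\circ=o_{\mathbb P}(\log(h_n^{-1})/\sqrt{nh_n})$ under H₁, H₂ and (1). Remark 3 there treats the two centerings as asymptotically equivalent. The results below show that they are not.*

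### 3.2 Asymptotic analysis

**Theorem 2** (ACCURACY OF THE RECENTERED BOOTSTRAP) *Assume H₁–H₄ and (1). For the sup distance and for $d_B$, almost surely,*
$$\Delta_n=O\left(\sqrt{\frac{\log n}{nh_n}}\right)=o\left(\frac{\log(h_n^{-1})}{\sqrt{nh_n}}\right).$$

The theorem rests on a comparison between two deterministic curves. Call a nondecreasing $S:(0,1)\to[0,1]$ *admissible* if it is Lipschitz on $\{\ell\ge a\}$ and
$$|S(t)-S(s)|\le C(|t-s|+\lambda)\quad\text{for all }s,t, \tag{6}$$
$$|S-R|+|S'-R'|=O_\ell(\varepsilon)\quad\text{a.e. on }\{\ell\ge a\}. \tag{7}$$

**Proposition 1** (STABILITY) *Assume H₁–H₄ and (1). Let $S_0=R$ and let $S_1$ be admissible. For $i=0,1$, let $f_i$ be the curve (3) built from $S_i$, with sizes $m_i$ and $k_i=n-m_i$ such that $|m_i-np|\le2\sqrt{n\log n}$. Then $\tau_i=\sqrt nD(f_i,S_i)$ satisfy*
$$\sup_u|\mathbb P(\tau_0\le u)-\mathbb P(\tau_1\le u)|\le C\varepsilon,$$
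*uniformly in $m_0,m_1,S_1$ for given constants in (6)–(7).*

Theorem 2 follows by checking, with Lemma 1, that $\widetilde R$ is admissible.

### 3.3 Counterexamples

In both examples $H$ is uniform on $(0,1)$ and $1/2\le G'\le3/2$ there. Thus H₁, H₄ and either reading of H₂ hold.

**Proposition 2** (THE PRINTED CENTERING FAILS) *Let $G'(x)=x+1/2$ on $(0,1)$, so that H₃ holds too. Assume (1) and $nh_n^4\to\infty$, for instance $h_n=n^{-2/9}$. Then $\Delta_n^\circ\to1$ in probability, for both metrics.*

This includes the bandwidths recommended in [3], of order $n^{-1/5}$ up to logarithms.

**Proposition 3** (SOME SMOOTHNESS IS NEEDED) *Take the Gaussian kernel, $h_n=n^{-1/4}$ and the sup distance. There is a continuous density $G':[0,1]\to[1/2,3/2]$ such that $\mathbb P(\Delta_n\ge1/\log n)\ge1/2$ for infinitely many $n$.*

## 4 Discussion

**Comparison with earlier proofs.** We have not seen the full text of [4]. We therefore compare with the route indicated in [3] and followed, for Mass Volume curves, in [6]. It combines strong approximation of general quantile processes, uniform limit theorems for kernel estimators, and a bounded-density theorem for Gaussian suprema. None of these is used here.

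First, we evaluate the Gaussian process at the random threshold $Q(t)$ instead of at $t$. Only uniform empirical processes then appear, and we avoid the Bahadur–Kiefer type remainder of P–P plots, see [2]. Second, Lemma 1 supplies all the control needed on the random part of the kernel estimates, and no derivative of a density is estimated. Third, anti-concentration comes from conditioning on everything except one normal variable. This uses monotonicity rather than convexity, so the same lines treat $d_B$ and the sup norm.

**Sources.** Representation (3) is standard for P–P plots [1, 10]. Controlling kernel estimates through empirical increments goes back to Stute [13]. Formula (8) below is Doob's representation of the Brownian bridge, started from an interior point. Coupling followed by anti-concentration is the scheme of [5], and the one-dimensional conditioning is an elementary case of the stratification method [7].

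**What remains open.** The lower bound in H₄ lets us compare $\sqrt{\widetilde R'}$ with $\sqrt{R'}$. We do not know whether Theorem 2 holds without H₄, and we do not claim that H₃ is the weakest possible smoothness condition.

## Appendix: Technical proofs

### A.1 Two elementary lemmas

*Proof of Lemma 1.* We may assume that $F$ is uniform. By Bernstein's inequality, a fixed $J$ satisfies $|\widehat F(J)-F(J)|\le\sqrt{2xF(J)/m}+x/m$ except with probability $2e^{-x}$. Take $x=5\log n$ and sum over the intervals with endpoints in $\{0,1/n,\dots,1\}$. Any other interval lies between two of these (the inner one possibly empty) whose lengths differ by at most $2/n$. This gives (4). The arithmetic–geometric mean inequality gives (5). ∎

The next lemma removes the inverses from $d_B$. For $\delta>0$, $\sigma=\pm1$ and $\ell(t)>\delta$, put
$$M_\sigma(f,S;t)=\min\big\{\sigma[f(t)-S(t)]-\delta,\ \ \sigma[f(t)-S(t+\sigma\delta)],\ \ \sigma[f(t-\sigma\delta)-S(t)]\big\}.$$

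**Lemma 2** *If $d_B(f,S;t)>\delta$, then $M_\sigma(f,S;t)\ge0$ for some $\sigma$. If $M_\sigma(f,S;t)>0$ for some $\sigma$, then $d_B(f,S;t)\ge\delta$.*

*Proof.* We use only that $f(x)>y$ implies $f^{-1}(y)\le x$, that $f(x)<y$ implies $f^{-1}(y)\ge x$, and the same rules for $S$. They are symmetric, so we may suppose $f(t)>S(t)$ and $\sigma=1$. Then $f^{-1}(S(t))\le t\le S^{-1}(f(t))$. If both gaps exceed $\delta$, the rules force $f(t-\delta)\ge S(t)$ and $S(t+\delta)\le f(t)$. Conversely, if these two inequalities are strict, both gaps are at least $\delta$. ∎

### A.2 Proof of Proposition 1

We treat $d_B$. For the sup distance, keep only the first entry in each minimum.

**Step 1: one Gaussian process for both curves.** Take a standard normal variable $\xi$, a Brownian motion $W$ and a Brownian bridge $B$, all independent. Define
$$\phi_i(s)=\frac{S_i(s\wedge\frac12)\,\big(1-S_i(s\vee\frac12)\big)}{\sqrt{S_i(\frac12)(1-S_i(\frac12))}},\qquad \psi_i=\frac{\sqrt{S_i'}}{\phi_i},\qquad \Gamma_i(s)=\phi_i(s)\Big(\xi+\int_{1/2}^s\psi_i\,dW\Big), \tag{8}$$
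on $(0,1)$ for $i=0$ and on $\{\ell\ge a\}$ for $i=1$. Direct integration gives $1+|\int_{1/2}^s\psi_i^2|=S_i(s)(1-S_i(s))/\phi_i(s)^2$. Hence $\Gamma_i$ has covariance $S_i(s)(1-S_i(s'))$ for $s\le s'$, which is that of a Brownian bridge composed with $S_i$. Set
$$z=p^{-1/2}\Gamma_0+q^{-1/2}R'B.$$

By (2), $c\,\ell^{\gamma+1}\le\phi_0\le C\ell$. By (2) and (7), $\phi_1/\phi_0-1$ and $\psi_1-\psi_0$ are $O_\ell(\varepsilon)$. So $X(s)=\varepsilon^{-1}\int_{1/2}^s(\psi_1-\psi_0)\,dW$ has variance $O_\ell(1)$. Let $\omega$ be the oscillation of $z/\phi_0$ on $[1/2,3/4]$, which does not involve $\xi$. We collect all random constants in
$$\Lambda=1+|\lfloor\xi\rfloor|+\sup\frac{|\Gamma_0-\xi\phi_0|+|B|}{\ell^{1/3}}+\sup_{\ell\ge a}\frac{|X|}{1+\operatorname{Var}X}+\frac1\omega,$$
a function of $(W,B,\lfloor\xi\rfloor)$. Since $\Gamma_1-\Gamma_0=(\phi_1/\phi_0-1)\Gamma_0+\varepsilon\phi_1X$, we have
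$$|z|\le C\Lambda\ell^{1/3},\qquad \Gamma_1-\Gamma_0=O_\ell(\Lambda\varepsilon). \tag{9}$$

Moreover,
$$\mathbb P(\Lambda>x)\le Ce^{-cx^2}. \tag{10}$$
To see this, consider the last three terms of $\Lambda$.

- The first supremum is finite, because Brownian paths are $1/3$-Hölder and $\ell\circ R\le L\ell$. It has a Gaussian tail by Fernique's theorem, and it does not depend on $n$.
- On each side of $1/2$, $X$ is a time-changed Brownian motion. Brownian motion meets the line $v\mapsto x(1+v)$ with probability $e^{-2x^2}$. So the second supremum exceeds $x$ with probability at most $4e^{-2x^2}$.
- Given $B$, the increments of $z/\phi_0$ over $\nu$ equal parts of $[1/2,3/4]$ are independent Gaussians of variance at least $c/\nu$. Hence $\mathbb P(\omega\le1/x)\le(C\sqrt\nu/x)^\nu$. Take $\nu=\lfloor(x/2C)^2\rfloor$.

**Step 2: coupling the samples.** By Theorem 1, draw $V_0,V_1$ given $B$, and $U_i$ given $\Gamma_i$, each with fresh independent randomness. Then $U_i$ and $V_i$ are independent, and $\xi$ is independent of $(W,B,V_0)$. On an event $E$ of probability at least $1-C/n$, we have $\Lambda\le\log n$, the four samples satisfy Lemma 1, and
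$$\sqrt n(\mathrm{id}-V_i)=q^{-1/2}B+O(\sqrt n\lambda),\qquad \sqrt n(U_i\circ S_i-S_i)=p^{-1/2}\Gamma_i+O(\sqrt n\lambda). \tag{11}$$
Here we replaced $\sqrt{n/k_i}$ and $\sqrt{n/m_i}$ by their limits, at a cost $O(\sqrt\lambda\sqrt{\log n})=O(\sqrt n\lambda)$. We work on $E$, with $f_i=U_i\circ S_i\circ Q_i$ and $r_i=\sqrt n(f_i-S_i)$.

Say that $s$ *matches* $t$ if $|V_0(s)-t|\le1/k_0$. Thus $Q_0(t)$ matches $t$, and $s$ matches $V_0(s)$. For a matching pair, (4) gives $|s-t|\le C(\sqrt{\lambda\ell(s)}+\lambda)$.

By (11), $\|V_0-V_1\|_\infty\le C\lambda$, so $|V_i(s)-V_i(Q_i(t))|\le C\lambda$. Applying (5), (6) and (5) in turn shows that the three differences
$$s-Q_i(t),\qquad S_i(s)-S_i(Q_i(t)),\qquad U_i(S_i(s))-f_i(t)$$
are $O(\lambda)$. Therefore
$$r_i(t)=\sqrt n\,[U_i(S_i(s))-S_i(s)]+\sqrt n\,[S_i(s)-S_i(t)]+O(\sqrt n\lambda). \tag{12}$$

Suppose $\ell(t)\ge2a$. Between $s$ and $t$ we have $S_i'=R'(s)+O_\ell(\varepsilon)$, by (2) and (7). Also $\sqrt n(s-t)=q^{-1/2}B(s)+O(\sqrt n\lambda)$. Using (9) and (11) in (12), we obtain
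$$r_i(t)=z(s)+O_\ell(\Lambda\varepsilon),\qquad i=0,1. \tag{13}$$

Suppose instead $\ell(t)<2a$. Then $\ell(s)\le3a$, and $\ell(S_i(s))\le Ca$ by monotonicity and (7). So (4), (6) and (12) give $|r_i(t)|\le C\sqrt{a\log n}\le Ca^{1/3}$. In both cases,
$$|r_i(t)|\le C\Lambda\,(\ell(t)\vee a)^{1/3}. \tag{14}$$

**Step 3: a disagreement occurs away from the endpoints.** Fix $u>0$ and $\{i,j\}=\{0,1\}$. Put $\delta=u/\sqrt n$ and
$$A=E\cap\{\tau_i<u<\tau_j\}.$$
On $A$, (14) gives $u\le C\Lambda$. We may thus assume $u\le C\log n$, so that $\delta\le\varepsilon$.

On $A$ we also have $|r_i|\le4Lu$ on $[1/3,4/5]$. Indeed, $f_i$ is nondecreasing and $S_i'\le2L$ near this interval. So $\sigma r_i(t)>4Lu$ would give $M_\sigma(f_i,S_i;t+\sigma\delta)>0$, and then $\tau_i\ge u$ by Lemma 2.

Every $s\in[1/2,3/4]$ matches a point of $[1/3,4/5]$, so (13) yields
$$1/\Lambda\le\omega\le C(u+\Lambda\varepsilon).$$
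Since $\Lambda^2\varepsilon\le\varepsilon\log^2n\to0$, this gives $u\ge c/\Lambda$. By (14), on $A$,
$$|r_j(t)|>u\quad\Longrightarrow\quad\ell(t)\ge\beta:=c\Lambda^{-6}. \tag{15}$$
Here we used that $\beta\ge c(\log n)^{-6}$ is much larger than $a$.

**Step 4: a disagreement confines $\xi$.** Define
$$\Psi_\sigma=\sup_{\ell(t)\ge\beta}\ \min\big\{\sigma z(Q_0(t))-u,\ \ \sigma z(Q_0(t))-uR'(t),\ \ \sigma z(Q_0(t-\sigma\delta))-uR'(t)\big\}.$$
For either curve $S=S_0,S_1$, we have $\sqrt n\,|S(t\pm\delta)-S(t)|=uR'(t)+O_\ell(u\varepsilon)$. Combined with (13), this shows that on $A$ the minimum above is within $\eta=C\Lambda^C\varepsilon$ of both $\sqrt nM_\sigma(f_0,S_0;t)$ and $\sqrt nM_\sigma(f_1,S_1;t)$.

Now apply Lemma 2. Since $\tau_j>u$, (15) gives $\Psi_\sigma\ge-\eta$ for some $\sigma$. Since $\tau_i<u$, we have $\Psi_\sigma\le\eta$ for both signs. Hence
$$A\subset\{|\Psi_{+1}|\le\eta\}\cup\{|\Psi_{-1}|\le\eta\}.$$

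Condition on $(W,B,V_0,\lfloor\xi\rfloor)$. This fixes $\Lambda,\beta,\eta$ and $Q_0$, and makes $\Psi_\sigma$ a function of $\xi$ alone. We may assume $\Lambda\le\log n$ and $\|Q_0-\mathrm{id}\|_\infty\le C\sqrt\lambda$, as otherwise $E$ fails. Then $z$ is evaluated only at points where $\ell\ge\beta/2$. At such points the coefficient $p^{-1/2}\phi_0$ of $\xi$ in $z$ is at least $c\Lambda^{-C}$.

Consequently, increasing $\sigma\xi$ by $v>0$ increases $\Psi_\sigma$ by at least $c\Lambda^{-C}v$. The condition $|\Psi_\sigma|\le\eta$ thus confines $\xi$ to an interval of length $C\Lambda^C\varepsilon$. The conditional density of $\xi$ is at most $C(1+|\lfloor\xi\rfloor|)\le C\Lambda$. By (10),
$$\mathbb P(A)\le C\varepsilon\,\mathbb E\Lambda^C\le C\varepsilon.$$
Thus $\mathbb P(\tau_i<u)\le\mathbb P(\tau_j\le u)+C\varepsilon$ for every $u>0$ and both orders of $i,j$. Letting $u$ decrease to any given nonnegative value finishes the proof. ∎

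### A.3 Proof of Theorem 2

With probability at least $1-Cn^{-2}$, we have $|n_+-np|\le\sqrt{n\log n}$ (Hoeffding's inequality) and Lemma 1 holds for $\widehat G$ and $\widehat H$. We show that $\widetilde R$ is then admissible.

**Condition (6).** By (5) and $G(J)\le LH(J)$, every interval satisfies $\widehat G(J)\le4L\widehat H(J)+C\lambda$. Averaging over translates of $J$ gives the same inequality for $\widetilde G,\widetilde H$. Apply it to the interval with endpoints $\widetilde H^{-1}(1-t)$ and $\widetilde H^{-1}(1-s)$.

**Condition (7).** The sets $J_y=\{K>y\}$ are intervals, and $\int_0^{K(0)}|J_y|\,dy=1$. By (4) and the Cauchy–Schwarz inequality,
$$|\widetilde G'-K_{h_n}*G'|(x)\le\frac1{h_n}\int_0^{K(0)}|(\widehat G-G)(x-h_nJ_y)|\,dy\le C\Big(\sqrt{\frac{\lambda}{h_n}}+\frac{\lambda}{h_n}\Big)\le C\varepsilon.$$
Also $|\widetilde G-K_{h_n}*G|\le C\sqrt\lambda$. The same bounds hold for $H$.

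For the bias, let $F$ be any of $G,H,G',H'$. A point $x\in I$ lies at distance at least $c\,\ell(H(x))$ from the complement of $I$. Hence, for every real $v$,
$$|F(x+v)-F(x)-vF'(x)|\le Cv^2\ell(H(x))^{-2}.$$
Indeed, Taylor's formula applies when $|v|<c\,\ell(H(x))$, and the left side is always at most $C(1+|v|)$. Integrating against the even kernel, and using $h_n^2\le\varepsilon$, we get
$$|\widetilde F(x)-F(x)|\le C\varepsilon\,\ell(H(x))^{-2},\qquad F\in\{G,H,G',H'\}. \tag{16}$$

Let $\ell(t)\ge a$. Apply (16) for $H$ at the two points $H^{-1}(1-t\pm C'\varepsilon\ell(t)^{-2})$, with $C'$ large. This shows that $x=\widetilde H^{-1}(1-t)$ equals $H^{-1}(1-t')$ for some $t'=t+O_\ell(\varepsilon)$. Since $H'(x)\ge c\,\ell(t)^\gamma$, (16) gives a lower bound of the same form for $\widetilde H'(x)$. So $\widetilde R$ is Lipschitz on $\{\ell\ge a\}$, and
$$\widetilde R(t)=1-\widetilde G(x)=R(t')+O_\ell(\varepsilon),\qquad \widetilde R'(t)=\frac{\widetilde G'(x)}{\widetilde H'(x)}=R'(t')+O_\ell(\varepsilon)\quad\text{a.e.}$$
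By (2) we may replace $t'$ by $t$, which proves (7).

**Conclusion.** By (3), the law of $T_n$ and the conditional law of $T_n^*$ are mixtures, over class sizes, of the laws of $\tau_0$ and $\tau_1$ with $S_1=\widetilde R$. By Hoeffding's inequality, sizes outside the range of Proposition 1 have weight at most $2n^{-2}$ in each mixture. Thus $\mathbb P(\Delta_n>C\varepsilon)\le Cn^{-2}$, and the Borel–Cantelli lemma gives the first bound. The second follows because $\log(h_n^{-1})\ge\frac15\log n$. ∎

### A.4 Proofs of the counterexamples

*Proof of Proposition 2.* Put $\delta=\frac14h_n^2\int v^2K(v)\,dv$, so that $\sqrt n\,\delta\to\infty$. On $(0,1)$ we have $G''=1$ and $H''=0$. Hence, uniformly on compact subsets of $(0,1)$,
$$K_{h_n}*G=G+2\delta+o(\delta),\qquad K_{h_n}*H=H+o(\delta).$$
All sampling errors in the cdfs are $O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(\delta)$. By (3), uniformly on $[1/3,2/3]$,
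$$R^*=R-2\delta+o_{\mathbb P}(\delta),\qquad \widehat R=R+o_{\mathbb P}(\delta).$$
Since $R'\le3/2$, we get $M_{-1}(R^*,\widehat R;1/2)\ge\delta/2-o_{\mathbb P}(\delta)$. By Lemma 2, $\sqrt nD(R^*,\widehat R)\ge\sqrt n\,\delta$ with probability tending to one, for both metrics. On the other hand, (3) and H₁ give $T_n=O_{\mathbb P}(1)$. Evaluating the two cdfs at $u=\sqrt n\,\delta/2$ proves the claim. ∎

*Proof of Proposition 3.* We add oscillations that affect $T_n$ but are erased by the kernel. Start from a smooth density $g:[0,1]\to(1/2,3/2)$, with curve $R$ and Gaussian process $z$ as in A.2. For a small fixed $\theta>0$, draw the positives of the $n$-sample from
$$g_n(x)=g(x)+\theta\cos(2\pi Nx),\qquad N=\lfloor n^{2/5}\rfloor.$$

The associated curve $R_n$ tends uniformly to $R$, with $R_n'(t)=R'(t)+\theta\cos(2\pi Nt)$ and $\|R_n''\|_\infty=o(\sqrt n)$. By (3), Taylor's formula and Theorem 1, on a suitable probability space,
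$$\sqrt n(\widehat R-R_n)(t)=z(t)+\theta q^{-1/2}\cos(2\pi Nt)B(t)+o_{\mathbb P}(1)$$
uniformly in $t$. So $T_n$ converges in law to $\zeta_\theta=\sup(|z|+\theta q^{-1/2}|B|)$. The same argument applies when $\theta=0$.

The cdfs of $g_n$ and $g$ differ by at most $1/N\le\varepsilon$, and for $x\in(0,1)$,
$$|K_{h_n}*(g_n-g)(x)|\le e^{-2\pi^2N^2h_n^2}+h_n^2\ell(x)^{-2}.$$
Hence, with probability tending to one, (6) holds and (16) holds with the *unperturbed* law as target. Thus $\widetilde R$ is admissible for $R$. By Proposition 1, the conditional law of $T_n^*$ converges weakly, in probability, to that of $\zeta_0$.

Now $\zeta_\theta\ge\zeta_0$. The inequality is strict when $B$ is uniformly close to $\ell$ and $\Gamma_0$ is uniformly close to $0$, an event of positive probability. So there are continuity points $u<u'$ of both laws with $\mathbb P(\zeta_0\le u)>\mathbb P(\zeta_\theta\le u')$. For all large $n$, with probability at least $3/4$,
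$$\mathbb P^*(T_n^*\le u)-\mathbb P(T_n\le u')\ge2/\log n.$$

Fix such an $n=n_1\ge4$ with $1/n<u'-u$. Replacing $g_n$ by any density on $[0,1]$ within $n^{-2}$ of it in sup norm changes the law of the sample by at most $1/n$ in total variation. It also changes $\sqrt nR_n$ by at most $1/n$. Every such density therefore satisfies $\mathbb P(\Delta_n\ge1/\log n)\ge1/2$.

Repeat the construction starting from the smooth density $g_{n_1}$, and so on, to obtain $n_1<n_2<\cdots$. Choose the amplitudes so small that all values stay in $(1/2,3/2)$ and that the amplitudes used after stage $j$ sum to at most $n_j^{-2}$. The uniform limit of these densities has the required property at every $n_j$. ∎
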